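\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Square-Root Threshold for the Deterministic\\
Optimality of Picard Iteration on Known Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jang and Ryu showed that derivatives do not improve the worst-case rate $q^N$ of
Picard iteration for Euclidean $q$-contractions. Their hard map is a chain written
in a hidden basis. What survives if the method is told the chain? We consider maps
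made of arbitrarily many known blocks of dimension $k$, each an unknown function of
the preceding block, and put $\kappa=1/(1-q)$. For large $\kappa$ and $N=O(\kappa)$
queries, we prove that their lower bound $(1-\varepsilon)q^N$ still holds for every
deterministic finite-order method once $k\ge C\sqrt\kappa\log^2\kappa$, where $C$
depends on $\varepsilon$ and the bound on $N/\kappa$. The usual argument needs $k$
of order $\kappa$. The square root is sharp up to logarithms: with unrestricted
computation between queries, $\tO((k\kappa)^{2/3})$ evaluations of the map halve
the error, which beats Picard iteration below this threshold.
\end{abstract}

\section{Introduction}

We study the problem of finding $x_\star=F(x_\star)$ when the vector
$x=(x[0],\dots,x[m-1])$ is divided into $m$ known blocks of dimension $k$ and
\begin{equation}\label{eq:cyclic}
  F(x)[i+1]=\varphi_i(x[i]),\qquad i\in\mathbb Z/m\mathbb Z .
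\end{equation}
The \emph{links} $\varphi_i\colon\R^k\to\R^k$ are unknown and $q$-Lipschitz in the
Euclidean norm, with $q\in(0,1)$. If the last link is constant, we call $F$ a
\emph{chain}. Then $x_\star$ is the trajectory of a nonlinear recurrence, and a
query to $F$ is a parallel round that evaluates every time step once. Picard
iteration $x_{t+1}=F(x_t)$ guarantees $\|x_N-x_\star\|\le q^N\|x_0-x_\star\|$, so it
halves the error in $O(\kappa)$ queries, where
\[
  \kappa:=1/(1-q).
\]

Jang and Ryu~\cite{JR} proved that, over all smooth contractions in high dimension,
no deterministic method using derivatives of a fixed order improves the factor
$q^N$. Both of their hard maps have the form~\eqref{eq:cyclic} with $k=1$, in an
orthonormal basis that is concealed from the method. In applications such as time
stepping, however, the blocks are known. How far does their theorem extend to that
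setting?

One can place their entire construction inside one block. This needs $k$ at least
of order $N$, and so proves optimality of Picard iteration on its natural time
scale only when $k\gtrsim\kappa$. One might expect no more, since a single block
can be solved by $\tO(k)$ cutting planes and all blocks are queried at once. We
show that this expectation is wrong. A chain of $k$-dimensional links can require
nearly $k^2$ queries, and the true threshold is $k\approx\sqrt\kappa$.

\paragraph{Contributions.}
All our results concern deterministic methods, count queries to the whole map $F$,
and take the worst case over the number of blocks. Fix $A\ge1$ and
$\varepsilon\in(0,1)$. If $\kappa$ is large, $N\le A\kappa$, and
$k\ge C_{A,\varepsilon}\sqrt\kappa\log^2\kappa$, then every finite-order method
satisfies
\[
  \|x_N-x_\star\|\ge(1-\varepsilon)q^N\|x_0-x_\star\|
\]
on some smooth chain. As in~\cite{JR}, the Lipschitz constant of the highest
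derivative is prescribed, while $\|x_0-x_\star\|$ may be large. For all $k\ge2$,
halving the error takes $\Omega(\min\{\kappa,k^2/\log^4k\})$ queries
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}).

Conversely, a method that uses only values, with unrestricted computation between
queries, halves the error of every map~\eqref{eq:cyclic} in
$(k\kappa)^{2/3}\operatorname{polylog}\kappa$ queries (Theorem~\ref{thm:upper}).
Thus the exponent $1/2$ in the block size cannot be lowered
(Corollary~\ref{cor:threshold}).

\subsection{Proof sketch}
In the lower bound, the oracle releases one random direction $e_t\in\R^k$ per round.
Block $i$ of the solution is a slowly varying combination of about $w$ directions
$e_t$ with $t$ near $i$. Consecutive blocks then differ by a relative amount of
about $1/w$. Each link goes through three stages. Before its directions are
released, it imitates the map $u\mapsto(1-1/w)u$. While they are released, it
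returns the admissible value nearest to the released part of the next block.
Afterwards it has nothing left to hide.

Only the middle stage, which lasts about $w$ rounds, uses up a dimension per query.
The queries of the first stage are handled by near-orthogonality. For
$k\approx w$, this costs the solution a fraction $1/w^2$ of its norm per link,
which is negligible when $w^2\gg\kappa$.

The upper bound first runs a Picard iteration in which every block is perturbed by
a symmetric pair of displacements. We choose the displacements so that one affine
function per link controls all remaining uncertainty about that link. A
cutting-plane phase then treats links with little uncertainty by centroid cuts,
and the others by Euclidean proximal steps.

\subsection{Prior work}

\paragraph{Fixed-point oracle complexity.}
Resisting oracles go back to Nemirovsky and Yudin~\cite{NY}. Exact dimension-free
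bounds are due to Park and Ryu~\cite{PR} for values and to Jang and Ryu~\cite{JR}
for derivatives. When both smoothness and initial distance are fixed, derivatives
do help, and the optimal rates were recently found up to
logarithms~\cite{JY,ZW}. These lower bounds all hide a rotation of the whole space.
In low dimension, localization methods~\cite{STW,HKS} outperform Picard iteration,
but applied to~\eqref{eq:cyclic} their cost grows with the total dimension $km$.

\paragraph{Known structure.}
Evaluating a recurrence through~\eqref{eq:cyclic} is the subject of
parallel-in-time methods~\cite{Nie,LMT}. Gonzalez et al.~\cite{GK} bound the
convergence of parallel Newton methods in terms of stability and smoothness. The
closest algorithmic work is that of Dong et al.~\cite{DJ}, who minimize a sum of
convex functions of $d_i$ variables each with $\tO(\sum_i d_i)$ sequential
component queries. We know of no earlier lower bound for~\eqref{eq:cyclic} that is
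superlinear in $k$.

\paragraph{Borrowed ideas.}
Hiding derivatives by flattening the map is the idea of~\cite{JR}. Nearly
orthogonal random directions are standard in parallel lower
bounds~\cite{Nem,BJ}. Our algorithm uses the linearization behind Fitzpatrick's
function~\cite{Fit}, entropic centers as in~\cite{DJ}, outlier removal as
in~\cite{DV}, multiplicative weights~\cite{AHK}, and a penalty inspired by online
covering~\cite{AA}.

\subsection{Notation and definitions}
Norms are Euclidean, $P_Y$ is the orthogonal projection onto $Y$, and $C$ denotes
an absolute constant that may change between occurrences. Let $\mathcal F_q(k,m)$
be the class of maps~\eqref{eq:cyclic} with $q$-Lipschitz links. Let
$\mathcal C_{p,q,L}(k,m)$ consist of those that are $C^p$ with $L$-Lipschitz $D^pF$.
A \emph{deterministic $p$-th order method} knows all the parameters and chooses
each $x_t$ as a function of $x_0$ and of $D^jF(x_s)$ for $0\le j\le p$ and $s<t$.
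For $p=0$ we call it a \emph{value method}.

For a pair $\xi=(u,y)$ put $Q(\xi):=\|u\|^2-\|y\|^2$. Projections act on both
components of a pair. For weights $\pi_l\ge0$ summing to one and
$\bar\xi=\sum_l\pi_l\xi_l$, every pair $\zeta$ satisfies
\begin{equation}\label{eq:var}
  \sum_l\pi_lQ(\xi_l-\zeta)
  =Q(\bar\xi-\zeta)+\sum_{l<l'}\pi_l\pi_{l'}Q(\xi_l-\xi_{l'}).
\end{equation}
We use two classical theorems. By Kirszbraun's theorem~\cite{Kir}, pairs in a
Euclidean space with $Q(\xi_l-\xi_{l'})\ge0$ for all $l,l'$ lie on the graph of a
nonexpansive map of that space. By Gr\"unbaum's inequality
\cite[Lemma~5.12]{LV}, a halfspace containing the mean of a log-concave
probability density has mass at least $1/e$.

\paragraph{Organization.}
Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:upper} the
algorithm. Section~\ref{sec:end} lists what remains open.

\section{Lower bound for known chains}\label{sec:lower}

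\begin{theorem}\label{thm:lower}
Let $p,N\ge1$ and $w\ge2$ be integers, and let $q\in(0,1)$, $L>0$, and
$\eta\in(0,\frac12]$. Suppose that
\[
  k\ge C\eta^{-1}w\log w\,\log(Nw).
\]
There is $m=O(N+w^3)$ such that, for every $x_0$ and every deterministic $p$-th
order method, some $C^\infty$ chain $F\in\mathcal C_{p,q,L}(k,m)$ has
$x_\star\ne x_0$ and
\[
  \|x_N-x_\star\|\ge
  \bigl(q(1-w^{-2})\bigr)^{(1+2\eta)N+Cw\log w}\,\|x_0-x_\star\|.
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Fix $A\ge1$ and $\varepsilon\in(0,1)$. The following hold for deterministic
$p$-th order methods, in the worst case over $m$ and $F\in\mathcal C_{p,q,L}(k,m)$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\kappa\ge\kappa_0(A,\varepsilon)$, $N\le A\kappa$, and
$k\ge C_{A,\varepsilon}\sqrt\kappa\log^2\kappa$, then
$\|x_N-x_\star\|/\|x_0-x_\star\|\ge(1-\varepsilon)q^N$.
\item If $N\le\kappa^A$ and $k\ge\sqrt\kappa\log^3\kappa$, then this ratio is at
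least $(1-o(1))q^{(1+o(1))N}$ as $\kappa\to\infty$.
\item For $k\ge2$, halving the error takes $\Omega(\min\{\kappa,k^2/\log^4k\})$
queries.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\eta=\varepsilon/(8A)$ and $w=\lceil\sqrt{\kappa/\eta}\,\rceil$.
By Bernoulli's inequality, the factor in Theorem~\ref{thm:lower} is at least
$(1-\varepsilon/2-o(1))q^N$. For (ii), take $\eta=\log^{-1/3}\kappa$ and the integer
$w=\lceil\sqrt\kappa/\eta\rceil$. For (iii), take $\eta=\frac12$,
$w=\lfloor\min\{\sqrt\kappa,k/(C\log^2k)\}\rfloor$, and $N=\lfloor w^2/20\rfloor$.
The factor exceeds $\frac12$ when $w$ exceeds an absolute constant. Otherwise it
suffices that one query is necessary.
\end{proof}

We prepare the proof of the theorem with three lemmas.

\subsection{From values to derivatives}

\begin{lemma}\label{lem:smooth}
Fix $k,m,p,N,L$ and $0<q'<q$. There is $B<\infty$ such that every deterministic
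$p$-th order method has an associated deterministic value method with the
following property. For each $F\in\mathcal F_{q'}(k,m)$, there is a $C^\infty$ map
$\widetilde F\in\mathcal C_{p,q,L}(k,m)$ with $\sup\|\widetilde F-F\|\le B$ on which
the first method produces the same $x_N$ as the second does on $F$. If $F$ is a
chain, so is $\widetilde F$.
\end{lemma}

\begin{proof}
Choose $\epsilon\in(0,1)$ with $q'(1-\epsilon)^{-N}\le q$, and put
$R_t=(\epsilon/2)^tR_0$. Let $K_{c,R}$ be the radial map about $c$ that sends
radius $r$ to $\min\{r,(r-R)_+/(1-\epsilon)\}$. It collapses the ball of radius $R$
to $c$, fixes all points at distance at least $R/\epsilon$, moves points by at most
$R$, and is $(1-\epsilon)^{-1}$-Lipschitz.

Consider one link $\varphi$, queried at $u_1,\dots,u_N$. Starting from
$\psi_0=\mathrm{id}$, we build maps $\psi_t$ such that the distinct points among
$\psi_t(u_1),\dots,\psi_t(u_t)$ are at least $R_t$ apart. Put $z=\psi_{t-1}(u_t)$.
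If some $c=\psi_{t-1}(u_s)$ with $s<t$ is within $R_t$ of $z$, set
$\psi_t=K_{c,2R_t}\circ\psi_{t-1}$. Otherwise set
$\psi_t=K_{z,\epsilon R_t}\circ\psi_{t-1}$. In both cases the earlier points
$\psi_{t-1}(u_s)$ stay fixed and the separation is preserved. Moreover, $\psi_t$ is
constant on the ball about $u_t$ of radius $2r:=\epsilon R_N(1-\epsilon)^N$.

The value method evaluates $\varphi(\psi_t(u_t))$ and passes it to the given
method, together with zero derivatives. These answers are correct for the
$q$-Lipschitz map $\varphi\circ\psi_N$, and remain correct after mollification at
radius $r$. The mollified link has $(p+1)$-st derivative at most $C_{k,p}r^{-p}$,
which is at most $L$ for large $R_0$. The same bound holds for $\widetilde F$,
because its links act on orthogonal blocks. Each link changes by at most
$r+2\sum_tR_t$.
\end{proof}

\subsection{The nearest admissible value}

The next lemma measures how compatible an answer is with a pair that has been only
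partly revealed.

\begin{lemma}\label{lem:nearest}
Let $\xi_l=(u_l,y_l)$, $0\le l\le n$, be pairs in a Euclidean space, with
$Q(\xi_l-\xi_{l'})\ge0$ for $l,l'\ge1$. Given $u$, let $y$ be the point nearest to
$y_0$ such that $\xi=(u,y)$ satisfies $Q(\xi-\xi_l)\ge0$ for all $l\ge1$. There are
weights $\pi_0,\dots,\pi_n\ge0$ summing to one with the following property. Put
\[
  f:=u-\sum_{l\ge0}\pi_lu_l,\qquad
  S:=\|f\|^2+\sum_{1\le l<l'}\pi_l\pi_{l'}Q(\xi_l-\xi_{l'}).
\]
If $H=(h,h')$ satisfies $|\ip fh|\le\delta\sqrt S$, then the pair
$\xi_\star=\xi_0+H$ satisfies
\[
  Q(\xi-\xi_\star)\ge\sum_{l\ge1}\pi_lQ(\xi_l-\xi_\star)
  +\pi_0\bigl(Q(H)-\delta^2\bigr).
\]
\end{lemma}

\begin{proof}
The admissible set is closed and convex, and it is nonempty by Kirszbraun's
theorem. The Fritz John conditions give weights with $y=\sum_{l\ge0}\pi_ly_l$ and
$\pi_lQ(\xi-\xi_l)=0$ for $l\ge1$. Thus $\xi=\bar\xi+(f,0)$, and~\eqref{eq:var}
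with $\zeta=\xi$ gives
\begin{equation}\label{eq:fj}
  \pi_0Q(\xi-\xi_0)=S+\pi_0\sum_{l\ge1}\pi_lQ(\xi_l-\xi_0).
\end{equation}
If $\pi_0=0$, then $S=0$, and the claim is~\eqref{eq:var} with $\zeta=\xi_\star$.
Suppose $\pi_0>0$. The function $\zeta\mapsto Q(\zeta-\xi_\star)-Q(\zeta-\xi_0)$ is
affine. Evaluating it at $\bar\xi+(f,0)$ and using~\eqref{eq:fj} yields
\[
  Q(\xi-\xi_\star)=\sum_{l\ge1}\pi_lQ(\xi_l-\xi_\star)+\pi_0Q(H)
  +S/\pi_0-2\ip fh .
\]
Finally, $S/\pi_0-2\delta\sqrt S\ge-\pi_0\delta^2$.
\end{proof}

\subsection{A travelling profile}

Put $\theta=1-\eta$, $\rho=1-w^{-1}$, $\beta=1-w^{-2}$, and
$a=w\lceil2\log w\rceil$. Define
\[
  g(s):=w^{-1}e^{-|s|/w}\mathbf 1_{|s|\le a},\qquad
  W(s):=\int_s^\infty g,\qquad
  \chi(s):=\Bigl(\int_s^{s+1}g\Bigr)^{1/2}.
\]
Note that $g(a)\le w^{-3}$ and $W(-a)\ge1$.

\begin{lemma}\label{lem:profile}
There is an absolute constant $C_0\ge1$ such that, for every $s\in\R$,
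\[
  w\chi(s)^2+\int_s^{s+w}\!g
  +w\sum_{l\ge1}\bigl(\chi(s+l)-\rho\beta\chi(s+l-\theta)\bigr)^2
  \le\frac{C_0w}{\eta}\bigl(W(s)-\beta^2W(s+\eta)\bigr).
\]
\end{lemma}

\begin{proof}
Put $I=\int_s^{s+\eta}g$ and $M=I/\eta+W(s)/w^2$. Then
$W(s)-\beta^2W(s+\eta)\ge\eta M/2$, so it suffices to bound the left side by $CwM$.
There are three cases.
\begin{itemize}[nosep]
\item If $s<-a$, then $M\ge w^{-2}\ge g(a)$, and $g\le e\,g(a)$ on $[s,s+w]$.
\item If $-a\le s\le a-\eta$, then $g(a)\le I/\eta$, and $g\le e^2I/\eta$ on
$[s,s+w]$.
\item If $s>a-\eta$, then $W(s)=I\le M$.
\end{itemize}
In every case, the first two terms are at most $CwM$, and
$\min\{g(a),W(s)\}\le M$.

Now consider the sum. If $[s+l-\theta,s+l+1]\subset[-a,a]$, then the two values of
$\chi$ have ratio between $e^{-1/w}$ and $e^{1/w}$. The term is therefore at most
$C\chi(s+l)^2/w^2$, and these terms total at most $CW(s)/w^2$. For every other
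nonzero term the interval contains $a$ or $-a$. There are at most four such terms,
each at most $C\min\{g(a),W(s)\}$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Translate so that $x_0=0$. We first construct nonexpansive links against a value
method that queries each link once in each of the rounds $t=0,\dots,N-1$. Set
\[
  \tau^2=\frac{\eta}{18C_0w},\quad r=\frac{2a}{w}+2,\quad
  d=\lceil C\eta^{-1}w\log(Nw)\rceil,\quad
  i_0=\Bigl\lceil\frac{N+2a}{\theta}\Bigr\rceil,\quad m=i_0+w^3 .
\]
The hypothesis on $k$ allows mutually orthogonal $d$-dimensional subspaces
$X_0,\dots,X_{r-1}$ of $\R^k$. Extend this list periodically to all $j\in\mathbb Z$.

\emph{The hidden trajectory.}
Call $\{jw,\dots,jw+w-1\}$ \emph{epoch $j$}. For $t$ in epoch $j$, take an
orthonormal basis of the orthogonal complement in $X_j$ of the earlier vectors of
that epoch. Let $e_t$ be the normalized sum of this basis with fresh random signs.
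Only finitely many epochs are needed, so the probability space is finite. The
complement has dimension at least $d/2$, so
$\mathbb E[e^{\ip u{e_t}}\mid\text{past}]\le e^{\|u\|^2/d}$. Iterating, for fixed
coefficients $\alpha$ and any $u$ determined before $e_t$ is drawn,
\begin{equation}\label{eq:tail}
  \Bigl|\Bigl\langle u,\sum_{t'\ge t}\alpha_{t'}e_{t'}\Bigr\rangle\Bigr|
  \le\tau\|u\|\|\alpha\|
  \quad\text{except with probability }2e^{-\tau^2d/4}.
\end{equation}
We will invoke~\eqref{eq:tail} for at most $(Nw)^C$ specified choices of
$u,t,\alpha$. By the choice of $d$, there is an outcome on which all of them hold,
and we argue on such an outcome.

For $0\le i<m$, define
\[
  c_{i,t}:=\beta^i\chi(t-\theta i+a),\qquad z_i:=\sum_tc_{i,t}e_t .
\]
The coefficient $c_{i,t}$ vanishes unless $\theta i-2a-1<t<\theta i$. Hence the
directions in $z_i$ and $z_{i+1}$ belong to $r$ consecutive epochs, which we fix
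and call the \emph{window} of link $i$. The directions in a window are
orthonormal, so $\|z_i\|^2=\beta^{2i}W(-a)$.

\emph{The oracle.}
The last link is the constant $z_0$, which involves only $e_t$ with $t<0$. Fix
another link $i$. Let $Y_j$ be the sum of the $X_{j'}$ with $j'\le j$ in its window,
and let $\xi_l=(u_l,y_l)$, $l\ge1$, be its earlier queries and answers. In round $t$
of epoch $j$, put
\[
  \xi_0=(u_0,y_0):=
  \Bigl(\sum_{t'<t}c_{i,t'}e_{t'},\ \sum_{t'\le t}c_{i+1,t'}e_{t'}\Bigr).
\]
Answer a query $u$ by $y+\rho P_{Y_j^\perp}u$, where $y$ is given by
Lemma~\ref{lem:nearest} in the space $Y_j$, applied to $P_{Y_j}u$ and the pairs
$P_{Y_j}\xi_l$. This answer depends only on $e_{t'}$ with $t'\le t$. (On outcomes
where the hypothesis of the lemma could fail, take $y=0$. The first inequality
in~\eqref{eq:inv} below shows that this never happens.)

Let $\xi_\star=(z_i,z_{i+1})$, and let $\xi_\star^j=(z_i^j,z_{i+1}^j)$ be its part
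from epoch $j$. Define
\[
  \nu_j:=\tau^2w\|z_i^j-\rho z_{i+1}^j\|^2,\qquad
  \sigma_j:=\sum_{j'>j}\bigl(\nu_{j'}-Q(\xi_\star^{j'})\bigr).
\]
We claim that, during epoch $j$, all recorded pairs satisfy
\begin{equation}\label{eq:inv}
  Q\bigl(P_{Y_j}(\xi_l-\xi_{l'})\bigr)\ge0,\qquad
  Q\bigl(P_{Y_j}(\xi_l-\xi_\star)\bigr)\ge\sigma_j .
\end{equation}

\emph{A new epoch preserves~\eqref{eq:inv}.}
Nothing changes unless the new epoch $j$ is in the window. In that case, every
recorded pair has $P_{X_j}y_l=\rho P_{X_j}u_l$. Since $1-\rho^2\ge1/w$, any two of
these \emph{old} pairs satisfy
\begin{equation}\label{eq:old}
  Q\bigl(P_{Y_j}(\xi_l-\xi_{l'})\bigr)\ge w^{-1}\|P_{X_j}(u_l-u_{l'})\|^2 .
\end{equation}
With $\tilde u=P_{X_j}u_l$, inequality~\eqref{eq:tail} also gives
\[
  Q\bigl(P_{X_j}(\xi_l-\xi_\star)\bigr)
  =(1-\rho^2)\|\tilde u\|^2-2\ip{\tilde u}{z_i^j-\rho z_{i+1}^j}+Q(\xi_\star^j)
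  \ge Q(\xi_\star^j)-\nu_j .
\]
The right side is $\sigma_j-\sigma_{j-1}$, as required.

\emph{A new answer preserves~\eqref{eq:inv}.}
The first inequality holds by construction. For the second, write
$P_{Y_j}\xi_\star=\xi_0+H$ with $H=(c_{i,t}e_t+h_+,h')$. Here $h_+$ and $h'$ are the
parts of $z_i$ and $z_{i+1}$ from the rounds of epoch $j$ after $t$. Let $\pi,f,S$
be as in Lemma~\ref{lem:nearest}. We show that the lemma applies with
\[
  \delta:=3\tau\sqrt w\,c_{i,t}+\tau\|h_+\|.
\]
If $j$ is outside the window, then $H=0$ and there is nothing to show. Otherwise,
\eqref{eq:tail} gives $|\ip f{h_+}|\le\tau\|h_+\|\sqrt S$, because $f$ is determined
by the end of round $t$.

The vector $f$ may depend on $e_t$, so $\ip f{e_t}$ needs a separate argument. Let
$Z$ be spanned by the $X_j$-components of $u_0$ and of this link's queries in the
current epoch, including the present one. Then $\dim Z\le w+1$, and $Z$ is
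determined before $e_t$. Let $\Pi$ project onto $X_j\cap Z^\perp$.
Applying~\eqref{eq:tail} to an orthonormal basis of $Z$ and to each $\Pi u_l$ gives
\[
  \|P_Ze_t\|\le\tau\sqrt{w+1},\qquad |\ip{\Pi u_l}{e_t}|\le\tau\|\Pi u_l\|.
\]
Only old queries contribute to $\Pi f=-\sum_{\rm old}\pi_l\Pi u_l$. By
Cauchy--Schwarz and~\eqref{eq:old},
\begin{align*}
  \Bigl(\sum_{\rm old}\pi_l\|\Pi u_l\|\Bigr)^2
  &\le\Bigl(\sum_{\rm old}\pi_l\Bigr)\sum_{\rm old}\pi_l\|\Pi u_l\|^2\\
  &=\|\Pi f\|^2+\sum_{l<l'\ \rm old}\pi_l\pi_{l'}\|\Pi(u_l-u_{l'})\|^2\le wS .
\end{align*}
Therefore $|\ip f{e_t}|\le3\tau\sqrt{wS}$, and the lemma applies.

It remains to check that $Q(H)-\delta^2\ge\sigma_j$. With $s=t-\theta i+a$,
\[
  Q(H)+\sum_{j'>j}Q(\xi_\star^{j'})
  =\sum_{t'\ge t}c_{i,t'}^2-\sum_{t'>t}c_{i+1,t'}^2
  =\beta^{2i}\bigl(W(s)-\beta^2W(s+\eta)\bigr).
\]
On the other hand, $\delta^2+\sum_{j'>j}\nu_{j'}$ is at most $18\tau^2\beta^{2i}$
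times the left side of Lemma~\ref{lem:profile}. The choice of $\tau$ gives the
required inequality, and Lemma~\ref{lem:nearest} proves~\eqref{eq:inv}.

\emph{The hard map.}
After round $N-1$, let the epochs continue without queries until the window has
passed. Then $\sigma_j=0$. On $Y_j^\perp$, the answers follow $u\mapsto\rho u$ and
$\xi_\star$ vanishes. By~\eqref{eq:inv} and Kirszbraun's theorem, there is a
nonexpansive $\psi_i$ that agrees with all answers and has $\psi_i(z_i)=z_{i+1}$.

For any $R>0$, define
\[
  \varphi_i(u):=Rq^{i+1}\psi_i\bigl(u/(Rq^i)\bigr)\quad(i<m-1),
  \qquad \varphi_{m-1}:\equiv Rz_0 .
\]
Queries to $\varphi_i$ and to $\psi_i$ are equivalent, so we may run the
construction against any value method for these links. The resulting chain is in
$\mathcal F_q(k,m)$, and $x_\star[i]=Rq^iz_i$. For $i\ge i_0$, the vector $z_i$
involves only $e_t$ with $t\ge N$. Hence~\eqref{eq:tail} gives
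$\|x_N[i]-x_\star[i]\|^2\ge(1-\tau^2)\|x_\star[i]\|^2$. Summing over $i\ge i_0$,
\[
  \frac{\|x_N-x_\star\|^2}{\|x_\star\|^2}
  \ge(1-\tau^2)(1-\beta^{2w^3})(q\beta)^{2i_0}
  \ge(q\beta)^{2(1+2\eta)N+Cw\log w}.
\]

Finally, apply this bound with $q'<q$ to the value method of
Lemma~\ref{lem:smooth}. Passing from $F$ to $\widetilde F$ moves the fixed point by
at most $\kappa B$, whereas $\|x_\star\|\ge R$. Take $q'$ close to $q$ and then $R$
large. Increasing $C$ absorbs both losses.
\end{proof}

\section{Acceleration below the threshold}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For all $k,m\ge1$ and $q,\varepsilon\in(0,1)$, there is a deterministic value
method that, for every $F\in\mathcal F_q(k,m)$, returns $\hat x$ with
$\|\hat x-x_\star\|\le\varepsilon\|x_0-x_\star\|$ after at most
\[
  C(k\kappa)^{2/3}\log^C(2\kappa)\,\log(2/\varepsilon)
\]
queries. Computation between queries is unrestricted.
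\end{theorem}

Together with Corollary~\ref{cor:lower}(iii), this locates the threshold.

\begin{corollary}\label{cor:threshold}
Fix $p\ge1$ and $L>0$. As $\kappa\to\infty$, the deterministic $p$-th order
complexity of halving the error on $\bigcup_m\mathcal C_{p,q,L}(k,m)$ is
$\Theta(\kappa)$ if $k\ge\sqrt\kappa\log^2\kappa$, and is $o(\kappa)$ if
$k\le\sqrt\kappa/\log^C\kappa$.
\end{corollary}

The main step is the following proposition. In its proof, $\tO$ hides an absolute
constant and a fixed power of $\log T$.

\begin{proposition}\label{prop:halve}
Let $T\ge\max\{m,\kappa,k^2,2\}$ and $F\in\mathcal F_q(k,m)$. Given $R$ and a point
whose blocks are all within $R$ of those of $x_\star$, one can find such a point
for $R/2$ with $\tO((kT)^{2/3})$ value queries.
\end{proposition}

Translate and rescale so that $\|x_\star[i]\|\le1$ for all $i$. Compose each link
with the projection onto the unit ball, which does not change the fixed point. Set
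\[
  \gamma:=(kT)^{-2/3}\in[1/T,1/k^2],\qquad \Gamma:=m/(8T).
\]

\subsection{Symmetric pairs of queries}

Let $d=2k+2$. For $b=(b_0,b_u,b_y,b_h)\in\R\times\R^k\times\R^k\times\R$, define the
quadratic form
\[
  v(b):=\|b_u\|^2-\|b_y\|^2-b_0b_h ,
\]
and write $v(\cdot,\cdot)$ for its bilinear form. A pair $\xi=(u,y)$ has the lift
$\hat\xi=(1,u,y,Q(\xi))$, with $v(\hat\xi)=0$. It defines the linear functional
$s_\xi(b):=-2v(\hat\xi,b)$. When $b_0=1$,
\begin{equation}\label{eq:slack}
  s_\xi(b)=Q\bigl((b_u,b_y)-\xi\bigr)-v(b).
\end{equation}

\begin{lemma}\label{lem:pair}
Given a link $\varphi$, a center $c$, and $z\in\R^d$ with $v(z)=1$, one can find
with $O(\log T)$ evaluations a vector $h$, $\|h\|\le\sqrt{\kappa\gamma}$, such that
the pairs $\xi^\pm=(c\pm h,\varphi(c\pm h))$ satisfy
\[
  D:=Q(\xi^+-\xi^-)\le\gamma,\qquad
  \max\{|s_{\xi^+}(z)|,|s_{\xi^-}(z)|,\gamma|z_0|\}\ge\sqrt\gamma/2 .
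\]
\end{lemma}

\begin{proof}
If $|z_0|\ge1/(2\sqrt\gamma)$, take $h=0$. Otherwise consider $h=t(z_u-z_0c)$ with
$0<t\le\sqrt\gamma$. The first two components of
$2tz-(tz_0+1)\hat\xi^+-(tz_0-1)\hat\xi^-$ vanish, so $v$ is nonpositive on it.
Expanding,
\[
  4t^2+(1-t^2z_0^2)D\le2t(1-tz_0)s_{\xi^-}(z)-2t(1+tz_0)s_{\xi^+}(z).
\]
Since $t|z_0|\le\frac12$, we get $\max_\pm|s_{\xi^\pm}(z)|\ge t+3D/(16t)$. It
therefore suffices to have either $t=\sqrt\gamma$ and $D\le\gamma$, or
$D\in[\gamma/2,\gamma]$.

Let $t_1\le\sqrt\gamma$ be the largest $t$ with $\|h\|\le\sqrt{\kappa\gamma}$.
Contractivity gives $D\ge4\|h\|^2/\kappa$, so $D(t_1)\le\gamma$ forces
$t_1=\sqrt\gamma$. If instead $D(t_1)>\gamma$, use bisection. We have $D(0)=0$, and
$D$ is $16\kappa\gamma$-Lipschitz in $t/t_1$, so $O(\log T)$ steps suffice.
\end{proof}

We need to choose $z$ so that one such pair tests many vectors at once. Let $A=T^C$
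be sufficiently large, and put $\Lambda:=26d\log A=\tO(k)$.

\begin{lemma}\label{lem:spread}
Let $\nu$ be a finitely supported probability measure on
$\{b:v(b)=1,\ \|b\|\le A\}$. There is $z$ with $v(z)=1$ such that every linear
functional $\alpha$ with $\|\alpha\|\le A$ and $|\alpha(z)|\ge1$ satisfies
\[
  \sum_b\nu(b)\min\bigl\{1,|\alpha(b)|/\sqrt\Lambda\bigr\}
  \ge\frac1{4\Lambda\log\Lambda}.
\]
\end{lemma}

\begin{proof}
Put $\epsilon=A^{-10}$ and $\Sigma_E=\epsilon I+\sum_{b\in E}\nu(b)bb^\top$. Choose a
subset $E$ of the support maximizing $\Lambda\nu(E)-\log\det\Sigma_E$, and write
$\Sigma=\Sigma_E$. The log-determinants range over an interval of length at most
$\Lambda/2$, so comparison with the full support gives $\nu(E)\ge\frac12$.
Comparison with $E\setminus\{b\}$ gives
$1-\nu(b)b^\top\Sigma^{-1}b\ge e^{-\Lambda\nu(b)}$. Hence
$b^\top\Sigma^{-1}b\le\Lambda$ for $b\in E$.

By simultaneous diagonalization, $\Sigma=\sum_{l=1}^df_lf_l^\top$ with
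$v(f_l,f_{l'})=0$ for $l\ne l'$. The matrix of $v$ has trace zero. Thus, for any
choice of signs, $z'=\sum_l\pm f_l$ satisfies
\[
  v(z')=\nu(E)\in[\tfrac12,1],\qquad z'^\top\Sigma^{-1}z'=d .
\]
For $b\in E$, put $\beta(b)=b^\top\Sigma^{-1}z'$, so that $|\beta(b)|\le\Lambda$. By
Hoeffding's inequality, we can choose the signs so that
$|\beta(b)|\le\sqrt\Lambda\log\Lambda$ outside a set of $\nu$-mass $\Lambda^{-2}$.
Take $z=z'/\sqrt{v(z')}$.

Given $\alpha$, put $M_1=\sum_E\nu(b)|\alpha(b)|$ and $M_\infty=\max_E|\alpha(b)|$.
Apply $\alpha$ to the identity
$z'=\sum_E\nu(b)\beta(b)b+\epsilon\Sigma^{-1}z'$. The last term contributes at most
$A\sqrt{\epsilon d}\le\frac15$, while $|\alpha(z')|\ge1/\sqrt2$. Therefore
\begin{equation}\label{eq:m1}
  \tfrac12\le M_1\sqrt\Lambda\log\Lambda+M_\infty/\Lambda ,
\end{equation}
and in particular $M_\infty\ge1/(2\Lambda)$. By Cauchy--Schwarz,
\[
  M_\infty^2\le\Lambda\,\alpha^\top\Sigma\alpha
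  \le\Lambda M_\infty M_1+\Lambda A^{-8}\le\Lambda M_\infty M_1+M_\infty^2/2 .
\]
So $M_\infty\le2\Lambda M_1$, and~\eqref{eq:m1} gives
$M_1\ge1/(4\sqrt\Lambda\log\Lambda)$. The sum in the statement is at least
$M_1/\max\{M_\infty,\sqrt\Lambda\}$, which proves the lemma.
\end{proof}

\subsection{Exploration}

Let $\mathcal D_i$ be the set of pairs recorded so far on the graph of $\varphi_i$,
starting with the pair at $u=0$. Define the convex sets
\begin{align*}
  \mathcal K&:=\{b:b_0=1,\ \|b_u\|\le1,\ \|b_y\|\le1,\ |b_h|\le7\},\\
  \mathcal O_i&:=\{b\in\mathcal K:s_\xi(b)\ge0\text{ for all }\xi\in\mathcal D_i\},\\
  \mathcal P&:=\Bigl\{(b_i)_i\in\mathcal K^m:b_{i,y}=b_{i+1,u}\text{ for all }i,\
  \sum_ib_{i,h}\le-\Gamma/2\Bigr\}.
\end{align*}
The sets $\mathcal O_i$ shrink as pairs are recorded. On $\mathcal P$, the squared
norms cancel around the cycle, so
\begin{equation}\label{eq:viol}
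  \sum_iv(b_i)\ge\Gamma/2 .
\end{equation}

\begin{lemma}\label{lem:explore}
With $\tO((kT)^{2/3})$ queries, one can find affine functions $\omega_i$ such that
\[
  \omega_i\ge\sqrt{v_+}\ \text{ on }\mathcal O_i,\qquad
  \sum_i\omega_i(b_i)=\tO\bigl(m\sqrt{k\gamma}\bigr)\ \text{ on }\mathcal P .
\]
\end{lemma}

\begin{proof}
Let $\mathcal N$ be an $A^{-3}$-net of $\{v=1,\ \|b\|\le A\}$ with
$\log|\mathcal N|=\tO(k)$. Start from $c^1=0\in(\R^k)^m$ and perform
\[
  n:=\bigl\lceil\max\{1/\gamma,\ 16\Lambda\log\Lambda\,\log|\mathcal N|\}\bigr\rceil
  =\tO((kT)^{2/3})
\]
steps. Here we used $k^2\le T$.

In step $j$, all links do the following simultaneously. Link $i$ has a measure
$\nu_j(b)\propto\exp(-\sum_{j'<j}g_{j'}(b))$ on $\mathcal N$. It takes $z$ from
Lemma~\ref{lem:spread} and records the pairs $\xi_{ij}^\pm$ of Lemma~\ref{lem:pair}
with center $c^j[i]$. It sets $c^{j+1}[i+1]$ to the average of the two outputs. One
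of the three functionals
\[
  2s_{\xi_{ij}^+}/\sqrt\gamma,\qquad 2s_{\xi_{ij}^-}/\sqrt\gamma,\qquad
  b\mapsto2\sqrt\gamma\,b_0
\]
has absolute value at least one at $z$. Call it $\alpha_j$; its norm is at most $A$.
The link then sets $g_j(b):=\min\{1,|\alpha_j(b)|/\sqrt\Lambda\}$.

By Lemma~\ref{lem:spread}, each step multiplies the total weight by at most
$1-1/(8\Lambda\log\Lambda)$. Hence $\sum_jg_j(b)\ge n/(16\Lambda\log\Lambda)$ for
every $b\in\mathcal N$. Approximating by the net, we obtain
\[
  \frac1n\sum_j|\alpha_j(b)|\ge\frac1{32\sqrt\Lambda\log\Lambda}
  \qquad\text{whenever }v(b)=1,\ \|b\|\le A .
\]
For $b\in\mathcal O_i$ with $v(b)\ge\gamma$, apply this to $b/\sqrt{v(b)}$. Since
the $s_\xi(b)$ are nonnegative,
\[
  \sqrt{v(b)}\le\omega_i(b):=\frac{64\sqrt\Lambda\log\Lambda}{\sqrt\gamma}
  \Bigl(\gamma+\frac1n\sum_j\bigl(s_{\xi_{ij}^+}(b)+s_{\xi_{ij}^-}(b)\bigr)\Bigr).
\]
If $v(b)<\gamma$, then $\omega_i(b)\ge\sqrt{v(b)_+}$ is immediate.

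Now let $(b_i)\in\mathcal P$ and $x[i]=b_{i,u}$. The midpoint of $\xi_{ij}^\pm$ is
$(c^j[i],c^{j+1}[i+1])$. By~\eqref{eq:var}, \eqref{eq:slack}, and~\eqref{eq:viol},
\[
  \frac12\sum_i\bigl(s_{\xi_{ij}^+}(b_i)+s_{\xi_{ij}^-}(b_i)\bigr)
  \le\|x-c^j\|^2-\|x-c^{j+1}\|^2+m\gamma/4 .
\]
Sum over $j$ and use $\|x\|^2\le m\le nm\gamma$ to get the second assertion.
\end{proof}

\subsection{Cutting planes}

We measure progress by
\[
  G:=\max_{\|x[i]\|\le1}\ \sum_i\min_{\xi\in\mathcal D_i}
  Q\bigl((x[i],x[i+1])-\xi\bigr).
\]

\begin{lemma}\label{lem:cut}
After exploration, $\tO((kT)^{2/3})$ further queries suffice to reach $G\le\Gamma$.
\end{lemma}

\begin{proof}
\emph{The method.}
Let $\mathcal R=\{2^l\sqrt\gamma:l\ge0\}\cap(0,3]$. Link $i$ has a level
$r_i\in\mathcal R$, initially $\sqrt\gamma$, and is \emph{heavy} if $r_i^2>1/k$. Let
$\upsilon$ be the uniform distribution on $\mathcal K$, and let
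$\lambda=C\sqrt k\log T$. While $G>\Gamma$, minimize
\[
  J(\mu):=\sum_i\Bigl[\min\{r_i^2,\tfrac1k\}\KL(\mu_i\|\upsilon)
  +\mathbf 1_{i\text{ heavy}}\|b_{i,u}\|^2
  +\lambda\sum_{r\in\mathcal R}\bigl(\omega_i(b_i)-r\mathbf 1_{r>r_i}\bigr)_+\Bigr]
\]
over probability measures $\mu_i$ on $\mathcal O_i$ whose means $b_i$ form a point
of $\mathcal P$. Query each link at $b_{i,u}$ and record the result. Then raise
$r_i$ to the largest $r\in\mathcal R$ with $r^2<v(b_i)$, if that exceeds $r_i$.
Since $v\le8$ on $\mathcal K$, we have $v(b_i)\le4r_i^2$ after this update.

\emph{An upper bound on $J$.}
Suppose $G>\Gamma$. Let $x$ attain $G$, and let $\sigma_i\in[-4,1]$ be the
corresponding minima. Consider the points
\[
  \bigl(1,\ x[i],\ x[i+1],\ Q(x[i],x[i+1])-\sigma_i+\Gamma/(2m)\bigr).
\]
They form a point of $\mathcal P$, and $s_\xi\ge1/(16T)$ at the $i$-th of them for
all $\xi\in\mathcal D_i$. Each $s_\xi$ has norm $O(T)$. Shrink $x$ by the factor
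$1-T^{-C}$, keeping the last coordinates. The balls of radius $T^{-C}$ in
$\{b_0=1\}$ about the new points then lie in the sets $\mathcal O_i$. The uniform
measures on these balls are feasible, with $\KL=O(k\log T)$. In particular, $J$ has
a minimizer, by compactness and lower semicontinuity.

Both $k\min\{r_i^2,1/k\}$ and $\mathbf 1_{i\text{ heavy}}$ are at most
$\sqrt k\,r_i$. So Lemma~\ref{lem:explore} and the choice of $\lambda$ give
\begin{equation}\label{eq:Jup}
  \min J\le\frac\lambda2\sum_ir_i+\tO(mk\sqrt\gamma).
\end{equation}

\emph{The increase of $J$.}
Use primes for the next round, and assume that it takes place. We claim that
\begin{equation}\label{eq:Jinc}
  \min J'-\min J\ge\lambda\sum_i(r_i'-r_i)
  +\frac1{e^2}\sum_{\substack{i\text{ not heavy}\\ v(b_i)>0}}r_i^2
  +\frac12\sum_{i\text{ heavy}}v(b_i')_+ .
\end{equation}
Let $\bar J$ be $J$ with the new levels used in the last sum only. Each newly
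reached level $r$ is smaller than $\omega_i(b_i)$. So $\bar J-J$ is constant near
the minimizer $\mu$, and is at least $\lambda\sum_i(r_i'-r_i)$ there. By convexity,
$\mu$ also minimizes $\bar J$ over the old feasible set. That set contains $\mu'$
and $(\mu+\mu')/2$, and $J'\ge\bar J$. Hence, by Pinsker's inequality,
\begin{align*}
  J'(\mu')-\bar J(\mu)
  &\ge\bar J(\mu')+\bar J(\mu)-2\bar J\bigl(\tfrac{\mu+\mu'}2\bigr)\\
  &\ge\sum_i\min\{r_i^2,\tfrac1k\}\,\mathrm{TV}(\mu_i,\mu_i')^2
  +\frac12\sum_{i\text{ heavy}}\|b_{i,u}'-b_{i,u}\|^2 .
\end{align*}
Let $\xi$ be the pair just recorded at link $i$. By~\eqref{eq:slack}, the constraint
$s_\xi(b_i')\ge0$ gives $v(b_i')\le\|b'_{i,u}-b_{i,u}\|^2$. Also
$s_\xi(b_i)\le-v(b_i)$. The measure $\mu_i$ has maximal entropy on $\mathcal O_i$
for its mean, which is an interior point. It is therefore an exponential tilt of
the uniform measure, and is log-concave. If $v(b_i)>0$, Gr\"unbaum's inequality
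gives $\mu_i\{s_\xi<0\}\ge1/e$, whereas $\mu_i'\{s_\xi<0\}=0$. This
proves~\eqref{eq:Jinc}.

\emph{Counting rounds.}
Suppose that $G>\Gamma$ still holds after $N$ rounds. Let $\Delta$ be the minimum of
$J$ at that time, and let $r_i$ now denote the final levels. Summing
\eqref{eq:Jinc} gives $\lambda\sum_ir_i\le\Delta+\lambda m\sqrt\gamma$. Together
with~\eqref{eq:Jup}, this shows that $\Delta$ and $\sum_ir_i$ are
$\tO(mk\sqrt\gamma)$.

We bound the sum of $v(b_i)$ over all links and rounds. A round in which the level
of link $i$ changes, or changed in the preceding round, contributes at most four
times the square of the updated level. These contributions total at most $48r_i$.
In every other round, a link that is not heavy is paid for by the second term
of~\eqref{eq:Jinc}, up to a factor $4e^2$. A heavy link was already heavy one round
earlier, and is paid for by the third term. By~\eqref{eq:viol},
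\[
  N\Gamma/2\le4e^2\Delta+48\sum_ir_i=\tO(mk\sqrt\gamma).
\]
Thus $N=\tO(kT\sqrt\gamma)=\tO((kT)^{2/3})$.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Proposition~\ref{prop:halve}]
Use Lemmas~\ref{lem:explore} and~\ref{lem:cut} to reach $G\le\Gamma$. For
probability weights $\pi_i$ on $\mathcal D_i$, the expression
$\sum_i\mathbb E_{\pi_i}Q((x[i],x[i+1])-\xi)$ is affine in $x$, because the squared
norms cancel. By the minimax theorem, there are weights for which it is at most
$\Gamma$ whenever all $\|x[i]\|\le1$. Let $(\bar u_i,\bar y_i)$ be the mean of
$\pi_i$, and put
\[
  V_i:=\operatorname{Var}_{\pi_i}u-\operatorname{Var}_{\pi_i}y,\qquad
  M_i:=\max_{\|u\|\le1}\bigl(\|u-\bar u_i\|^2-\|u-\bar y_{i-1}\|^2\bigr).
\]
Then $\sum_i(V_i+M_i)\le\Gamma$. We have $V_i\ge0$ by nonexpansiveness, and
$M_i\ge0$ because $\|\bar y_{i-1}\|\le1$.

Let $E_i=\|x_\star[i]-\bar y_{i-1}\|^2$. Averaging
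$\|x_\star[i+1]-y\|^2\le q^2\|x_\star[i]-u\|^2$ over $\pi_i$ gives
\[
  E_{i+1}\le q^2\|x_\star[i]-\bar u_i\|^2+V_i\le q^2E_i+M_i+V_i .
\]
Going once around the cycle, $(1-q^{2m})E_i\le\Gamma$. Since
$1-q^{2m}\ge1-e^{-2m/T}\ge m/(2T)$, we get $E_i\le\frac14$. Output the blocks
$\bar y_{i-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $k^2\ge\kappa$, Picard iteration suffices. Otherwise we show how to halve the
error, and then restart. Let $\ell=\lceil\kappa\log(4\kappa)\rceil$ and $T=8\ell$.
We use the standard inequalities
\[
  \|x_0-x_\star\|\le\kappa\|x_0-F(x_0)\|\le2\kappa\|x_0-x_\star\|.
\]
If $m\le T$, start from $R=\kappa\|x_0-F(x_0)\|$ and apply
Proposition~\ref{prop:halve} $O(\log(2\kappa))$ times. This gives Euclidean error at
most $\|x_0-F(x_0)\|/16$, which is enough.

If $m>T$, divide the cycle into an even number of arcs with lengths in
$[\ell,2\ell]$. For each arc $I$, consider the chain on $I$ and the preceding arc,
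with its first block $s$ fixed at $x_0[s]$. Solve it as in the previous paragraph,
and keep the blocks in $I$. The chains of alternate arcs are disjoint, so they can
be solved in two simultaneous batches.

The squared residuals of these chains at $x_0$ total at most $2\|x_0-F(x_0)\|^2$.
The error from solving them inexactly is therefore at most
$\frac{\sqrt2}8\|x_0-x_\star\|$. On $I$, the squared distance between the exact
solution of the chain and $x_\star$ is at most
\[
  \kappa q^{2\ell}\|x_0[s]-x_\star[s]\|^2\le\|x_0[s]-x_\star[s]\|^2/16 .
\]
The total error is at most
$(\frac{\sqrt2}8+\frac14)\|x_0-x_\star\|<\frac12\|x_0-x_\star\|$.
\end{proof}

\section{Conclusion}\label{sec:end}

The exact lower bound of Jang and Ryu survives disclosure of the chain, for budgets
$N=O(\kappa)$ and large $\kappa$, as long as the blocks have dimension
$\sqrt\kappa$ up to logarithms. For smaller blocks, values alone already beat
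Picard iteration.

We have located the threshold but have not determined the complexity below it,
where our bounds are $k^2$ and $(k\kappa)^{2/3}$ up to logarithms. Our oracle adapts
to the method, and the lower bound is not claimed for randomized methods or for
many queries per round. The upper bound counts queries only, and we do not give an
efficient implementation.

\end{document}
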